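\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf Minimization with Prescribed Assignment Correlations: Exact Means and Variances at Every Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimization avoids the shift problem and variance inflation asymptotically when its allocation probability is linear in the covariate features. A linear probability must stay in the unit interval, however, and this limits the attainable balance. We show that the first two moments of the assignments can instead be prescribed directly. Consider a correlation matrix, revealed one unit at a time, that has small one-step predictability and bounded eigenvalues and that demands strong balance only for a bounded feature vector. We construct a sequential biased coin that realizes it exactly, for any fixed allocation ratio and number of arms. No constant depends on the sample size or the number of features. In particular, a linear rule with a sufficiently small fixed gain can be reproduced in mean and covariance even when its probabilities leave the unit interval. The resulting minimization method has no shift, and its mean squared marginal imbalance has the optimal order in the number of factors. For independent and identically distributed units, the imbalance of every square-integrable covariate has a closed-form variance, which is at most that under complete randomization at every sample size.
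\end{abstract}

\section{Introduction}

Covariate-adaptive randomization (CAR) assigns each arriving patient by a coin whose bias depends on the covariates and the earlier assignments. When there are too many strata to balance separately, the usual choice is the minimization procedure (PS) of \citet{taves} and \citet{ps}. It creates a dependence among the assignments whose form is not known explicitly. Under unequal allocation, the imbalance of an additional covariate can drift linearly in the sample size, which is called the shift problem \citep{liu,fang}. Even under equal allocation, simulations show that its variance can exceed that under complete randomization (CR) \citep{zhao}.

Several remedies are available. \citet{kt} preserved the allocation ratio at every step, and \citet{fang} removed the shift while keeping the imbalance bounded. Neither work gives a variance guarantee. \citet{zhang} removed both defects by letting the bias of the coin decay, at the cost of a growing imbalance. \citet{tza} extended that analysis to diverging dimension, with a central limit theorem that requires $o(n^{1/2})$ features. Most recently, \citet{tzb} obtained bounded marginal imbalances with neither defect, for a fixed number of discrete factors. All of these variance guarantees are asymptotic.

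The procedure of \citet{tzb} works because its allocation probability is linear in the level indicators of the new patient. The imbalance of any covariate orthogonal to those indicators is then a martingale. But a linear function of $p$ factors that stays in $[0,1]$ can give the average factor a weight of only about $1/p$. We show that, for independent fair binary factors, every such rule has mean squared marginal imbalance of order at least $\min\{n,p^2\}$, whereas the best possible order is $\min\{n,p\}$.

Shift and variance depend only on the first two moments of the assignments. This suggests choosing those moments first and then looking for a procedure that has them. The obstacle, emphasized by \citet{harshaw}, is that a desirable covariance matrix need not belong to any binary vector. In a clinical trial the vector must also be generated sequentially, with future covariates unknown.

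Our main result, Theorem \ref{T_main}, gives three dimension-free conditions under which a target correlation matrix is realized \emph{exactly} by a sequential biased coin. None of the three can be omitted. We apply it to the correlations implied by a linear rule with bounded features and a small fixed gain, and obtain a minimization method with the following properties. First, every unit receives the treatment with the target probability, whatever the covariate sequence. Second, the mean squared marginal imbalances are $O(\min\{n,p\})$. Third, for independent and identically distributed units, the limiting variance of \citet{tzb} is replaced by an identity that holds for every $n$ and never exceeds the CR variance. The theorem also covers several arms. It therefore addresses, for bounded features and small gain, the three extensions proposed by \citet{tzb}.

The closest methods for generating correlated binary variables are those of \citet{qaqish} and \citet{schafer}. The former uses linear conditional probabilities and requires them to lie in $[0,1]$. The latter fits logistic conditional probabilities one row at a time, an idea that our Step 2 shares. Our linear rule is the self-balancing walk of \citet{als}, who avoid invalid probabilities, with high probability, by taking a gain of order $1/\log n$. The correlations that we prescribe for it are those of its Gaussian version \citep[Section 10.1]{bn}. \citet{krr} and \citet{adenali} obtained sequential balance without this logarithm, but do not prescribe the covariance of the assignments. Our construction borrows subtractive dither \citep{schuchman} and the idea of nested saturation from control theory \citep{teel}. As in \citet{adenali}, it couples processes whose individual laws are known.

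Section \ref{S_proc} defines the procedure and Section \ref{S_theory} states its properties. Section \ref{S_ex} compares it with other procedures in an example with many factors, and Section \ref{S_conc} discusses its limitations. All proofs are in the appendix.

\section{New Randomization Procedure}\label{S_proc}

Units arrive with covariates $X_1,X_2,\ldots$, and $T_k\in\{0,1\}$ indicates that unit $k$ is treated. Let $\pi\in(0,1)$ be the target proportion, and write $v=\pi(1-\pi)$ and $\xi_k=T_k-\pi$. Fix $0<\tau\le\frac12\min\{\pi,1-\pi\}$, which will bound the bias of the coin. We use $\|\cdot\|$ for the Euclidean and operator norms. The symbols $\E_X$ and $\Cov_X$ refer to the randomization alone, with all covariates held fixed.

Let $\phi$ be a feature map into $\R^m$ with $\|\phi(x)\|\le1$, and put $\phi_k=\phi(X_k)$. For $y\in\R^n$ define $\Lambda_k(y)=\sum_{i\le k}y_i\phi_i$. The imbalance vector is $\Lambda_n=\Lambda_n(\xi)$. For minimization over $p$ discrete factors, we take
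\begin{equation}\label{margins}
\phi(x)=p^{-1/2}\big(\I\{x_j=s\}\big)_{j,s}.
\end{equation}
Then $p^{1/2}\Lambda_n$ lists the marginal imbalances $D_n(j;s)=\sum_{i\le n}\xi_i\I\{X_{i,j}=s\}$.

A \emph{target} is a nested sequence of positive definite correlation matrices
\[
\Gamma_1=1,\qquad \Gamma_k=\begin{pmatrix}\Gamma_{k-1}&\gamma_k\\ \gamma_k^\top&1\end{pmatrix},
\]
where $\gamma_k$ is a measurable function of $X_1,\ldots,X_k$. The squared multiple correlation of unit $k$ with its predecessors is $R_k^2=\gamma_k^\top\Gamma_{k-1}^{-1}\gamma_k$, with $R_1=0$. The procedure also uses two constants, $\eps>0$ and $M\ge1$, which are specified in Assumption \ref{A_target} below.

We first define a bounded substitute for a linear map. Let $L$ be the $n\times n$ matrix with entries $L_{ki}=\phi_k^\top\phi_i\,\I\{i<k\}$, so that $(Ly)_k=\phi_k^\top\Lambda_{k-1}(y)$. Set
\[
B_\theta=(I+\theta L)^{-1},\qquad A_\theta=I-B_\theta,\qquad \tau_\ell=2^{-\ell-1}\tau,\qquad \theta_\ell=8^{-\ell}\eps/M .
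\]
Let $[y]_t$ denote the vector $y$ with each coordinate truncated to $[-t,t]$. For a strictly lower triangular matrix $W$ and $u\in\R^n$, define
\begin{equation}\label{cascade}
\begin{gathered}
y^{(1)}=Wu,\qquad o^{(\ell)}=y^{(\ell)}-[y^{(\ell)}]_{\tau_\ell},\qquad y^{(\ell+1)}=A_{\theta_\ell}o^{(\ell)},\\
g(u)=\sum_{\ell\ge1}[y^{(\ell)}]_{\tau_\ell}.
\end{gathered}
\end{equation}
The matrices $W$ and $A_\theta$ are strictly lower triangular, so $y_k^{(\ell)}=0$ for $\ell\ge k$ and the sum is finite. The coordinate $g_k(u)$ depends only on $u_1,\ldots,u_{k-1}$, on $X_1,\ldots,X_k$ and on the first $k$ rows of $W$. It satisfies $|g_k(u)|\le\tau/2$.

Let $U_1,U_2,\ldots$ be independent and uniform on $[-1/2,1/2)$, and independent of all characteristics of the units. The procedure builds $W$ one row at a time.

\medskip\noindent
Step 1: Take $q_1=\pi$, and go to Step 3 with $k=1$.

\noindent
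Step 2: For $k\ge2$, observe $X_k$. For a candidate $k$th row $w\in\R^{k-1}$ of $W$, put $q_k(w)=\pi+g_k(V)-g_k(U)$. Let $w_k$ be the solution of
\begin{equation}\label{calib}
\E_X\big[\{q_k(w)-\pi\}(\xi_1,\ldots,\xi_{k-1})^\top\big]=v\gamma_k,\qquad \|w\|\le4\sqrt\eps,
\end{equation}
and take $q_k=q_k(w_k)$.

\noindent
Step 3: Set $T_k=\I\{U_k<q_k-1/2\}$ and record $V_k=U_k+T_k-q_k$.

\noindent
Step 4: Return to Step 2 for the next unit.

\begin{remark}
The expectation in \eqref{calib} averages over $U_1,\ldots,U_{k-1}$, so $w_k$ depends on the covariates but not on the realized assignments. Step 3 treats the unit with probability $q_k$. It writes the rounding error $T_k-q_k$ as $V_k-U_k$, where $V_1,V_2,\ldots$ are again independent and uniform. In \eqref{cascade}, the part of a linear response that exceeds one truncation level is passed to the next layer, which compensates for it more slowly. The final sample size is never used.
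\end{remark}

\section{Theoretical Properties}\label{S_theory}

We first show that the procedure realizes its target, under the following conditions.

\begin{assumption}\label{A_target}
For every covariate sequence and every $n$,
\begin{enumerate}
\item[(i)] $R_n^2\le\eps$;
\item[(ii)] $\|\Gamma_n\|\le M$;
\item[(iii)] $y^\top\Gamma_n^{-1}y\le M\{\|y\|^2+\|\Lambda_n(y)\|^2+\|Ly\|^2\}$ for all $y\in\R^n$.
\end{enumerate}
\end{assumption}

Condition (i) limits the linear predictability of an assignment, and (ii) limits the variance of any contrast. Condition (iii) allows $\Gamma_n$ to become nearly singular as $n$ grows, provided that this comes from balancing the features during or at the end of the trial.

\begin{theorem}\label{T_main}
There are universal constants $c_0\in(0,1)$ and $C$ with the following property. Suppose that Assumption \ref{A_target} holds with
\[
\eps\le c_0\,\tau^2/\log(M/\tau).
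\]
Then \eqref{calib} has a unique solution at every step, and $|q_k-\pi|\le\tau$. For every covariate sequence and every $n$,
\[
\E_X[T_n]=\pi,\qquad \Cov_X(T_1,\ldots,T_n)=\pi(1-\pi)\,\Gamma_n .
\]
Moreover, for all $a\in\R^n$ and $r\ge2$,
\begin{equation}\label{moments}
\Big(\E_X\Big|\sum_{i=1}^n a_i\xi_i\Big|^r\Big)^{1/r}\le C(M/\tau)^2r^{7/2}(a^\top\Gamma_na)^{1/2}.
\end{equation}
\end{theorem}

All pairwise assignment probabilities are thus known exactly, and so is the randomization variance of every linear statistic. The next result shows that each condition is needed and that the logarithmic dependence on $M$ has the right order.

\begin{proposition}\label{P_sharp}
(a) If a procedure with allocation probabilities in $[\pi-\tau,\pi+\tau]$ has means $\pi$ and correlations $\Gamma_n$, then $R_n^2\le\tau^2/v$.

(b) Let $\pi=1/2$. There is a universal constant $C$ such that, for all large $M$, some target satisfying Assumption \ref{A_target} with $\eps=C/\log M$ is realized by no procedure.

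(c) For every $\eps\in(0,1/2)$, some target satisfying (i) and (ii) with $M=2$ is realized by no procedure whose allocation probabilities lie in $(0,1)$.
\end{proposition}

We now turn to minimization. Consider the linear rule that would treat unit $k$ with probability $\pi-\eta\,\phi_k^\top\Lambda_{k-1}$, where $\eta>0$ is the gain. This number can fall outside $[0,1]$. The correlations that the rule would imply can nevertheless be written down:
\begin{equation}\label{linear}
\gamma_k=-\eta\,\Gamma_{k-1}(\phi_1^\top\phi_k,\ldots,\phi_{k-1}^\top\phi_k)^\top .
\end{equation}
By \emph{exact minimization} we mean Steps 1--4 with this target, $M=4$, $\eps=\eta$ and
\[
0<\eta\le c_0\,\tau^2/\log(4/\tau).
\]
The permitted gain does not depend on $n$, $m$ or the covariate distribution.

\begin{theorem}\label{T_balance}
For such $\eta$, recursion \eqref{linear} defines a target that satisfies Assumption \ref{A_target} with $M=4$ and $\eps=\eta$. Under exact minimization, for every covariate sequence and every $n$,
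\[
\|\Gamma_n\|\le(1-\eta)^{-1},\qquad \Cov_X(\Lambda_n)\preceq(v/\eta)I .
\]
In particular, for the features \eqref{margins} and a universal constant $C$,
\[
\E_X[D_n(j;s)^2]\le vp/\eta,\qquad \E_X\Big[\max_{j,s}|D_n(j;s)|\Big]\le C\tau^{-2}(p/\eta)^{1/2}\log^{7/2}(8m).
\]
\end{theorem}

Next, let $Z_i$ be an additional covariate, which need not be observed.

\begin{assumption}\label{A_iid}
The pairs $(X_i,Z_i)$ are independent copies of $(X,Z)$, and $\E[Z^2]<\infty$.
\end{assumption}

Write $\Sigma=\E[\phi(X)\phi(X)^\top]$ and $\beta=\Sigma^+\E[\phi(X)Z]$, where $\Sigma^+$ is the Moore--Penrose inverse. Then $\widetilde Z=Z-\beta^\top\phi(X)$ is the residual of $Z$ after projection on the features.

\begin{theorem}\label{T_var}
Suppose that Assumption \ref{A_iid} holds. Under exact minimization, $S_n=\sum_{i=1}^n(T_i-\pi)Z_i$ has mean zero for every $n$, and
\begin{align*}
\Var(S_n)&=\pi(1-\pi)\Big\{n\E[\widetilde Z^2]+\frac1{2\eta}\beta^\top\big[I-(I-2\eta\Sigma)^n\big]\beta\Big\}\\
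&\le n\pi(1-\pi)\E[Z^2].
\end{align*}
\end{theorem}

The last expression is the variance under CR. The first term of the identity is $n$ times the limiting variance in Theorem 3.2 of \citet{tzb}, and the second is at most $v\|\beta\|^2/(2\eta)$. There is no condition on the dimension or on the eigenvalues of $\Sigma$.

\begin{remark}
Let $Y(1),Y(0)$ be square-integrable potential outcomes, and take $Z=Y(1)/\pi+Y(0)/(1-\pi)$. The Horvitz--Thompson estimator of the average treatment effect equals $n^{-1}\sum_i\{Y_i(1)-Y_i(0)\}+S_n/n$. The two terms are uncorrelated because $\E_X[\xi_i]=0$. For independent and identically distributed units, this estimator is therefore unbiased and at least as precise as under CR, for every $n$. Some sampling assumption is necessary here, since a correlation matrix with $\Gamma_n\preceq I$ must equal $I$.
\end{remark}

Asymptotic normality holds when the gain tends to zero, however slowly. In the next theorem $\pi$ and $\tau$ are fixed, while the feature map, its dimension and the law of $(X,Z)$ may change with $n$.

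\begin{theorem}\label{T_clt}
Suppose that the trial of size $n$ uses exact minimization with gain $\eta_n\to0$.

(a) For fixed covariates, let $a=a_n\in\R^n$ satisfy $\|a\|=O(1)$, $\max_i|a_i|\to0$ and $a^\top\Gamma_na\to\sigma^2$. Then $\sum_ia_i\xi_i\xrightarrow{d}\mathcal N(0,v\sigma^2)$.

(b) Under Assumption \ref{A_iid}, suppose that $\widetilde Z^2$ is uniformly integrable, $\E[\widetilde Z^2]\to\sigma^2$ and $\|\beta\|^2=o(n\eta_n)$. Then $n^{-1/2}S_n\xrightarrow{d}\mathcal N(0,v\sigma^2)$.
\end{theorem}

Finally, consider $J$ arms with positive target proportions $\boldsymbol\pi=(\pi_1,\ldots,\pi_J)^\top$. Let $\mathbf T_k\in\{0,1\}^J$ indicate the arm of unit $k$.

\begin{theorem}\label{T_multi}
For every $M\ge1$ and $\tau>0$ there is $\eps_0>0$, depending only on $M$, $\tau$ and $\boldsymbol\pi$, with the following property. If Assumption \ref{A_target} holds with $\eps\le\eps_0$, then some sequential procedure has all allocation probabilities within $\tau$ of their targets and satisfies
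\[
\E_X[\mathbf T_k]=\boldsymbol\pi,\qquad \Cov_X(\mathbf T_i,\mathbf T_k)=(\Gamma_n)_{ik}\{\operatorname{diag}(\boldsymbol\pi)-\boldsymbol\pi\boldsymbol\pi^\top\}
\]
for every covariate sequence and all $i,k\le n$.
\end{theorem}

The proof of Theorem \ref{T_var} uses only the first two moments of the assignments. With the target \eqref{linear} and a small enough gain, its identity therefore holds in each arm.

\section{Example with Many Factors}\label{S_ex}

Let the units be independent, each with $p$ independent factors that take the values 1 and 2 with equal probability. We use the features \eqref{margins} and write $Y_j=\I\{X_j=1\}-\I\{X_j=2\}$ for the $j$th factor of a generic unit. All comparisons in this section are analytic.

\subsection{Order of the Marginal Imbalance}

The kernel is $\phi(X)^\top\phi(X')=\frac12+\frac1{2p}\sum_jY_jY_j'$. Its eigenvalue is $1/2$ on the constants and $1/(2p)$ on each $Y_j$. Theorem \ref{T_var} with $Z=(1\pm Y_j)/2$ gives
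\begin{equation}\label{exactD}
\E[D_n(j;s)^2]=\frac v{4\eta}\Big[1-(1-\eta)^n+p\{1-(1-\eta/p)^n\}\Big]\le\frac v2\min\{n,p/\eta\}.
\end{equation}

For a general sequential procedure, let $\mathcal F_{k-1}$ contain the history before unit $k$, including any auxiliary randomization, so that $X_k$ is independent of $\mathcal F_{k-1}$. Call the procedure \emph{additive} if $\mathbb P(T_k=1\mid\mathcal F_{k-1},X_k)$ is a linear combination of the level indicators of $X_k$ with $\mathcal F_{k-1}$-measurable coefficients. The procedure of \citet{tzb} is additive. Let $\mathrm{Imb}_n$ be the average of $\E[D_n(j;s)^2]$ over the $2p$ margins.

\begin{theorem}\label{T_lower}
In this example there are $c>0$ and $p_0$, depending only on $\pi$, such that for all $p\ge p_0$ and all $n$:

(a) every sequential procedure has $\mathrm{Imb}_n\ge c\min\{n,p\}$;

(b) every additive procedure has $\mathrm{Imb}_n\ge c\min\{n,p^2\}$.
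\end{theorem}

Part (a) is a standard drift bound, and \citet{tza} obtained the same order for the procedures that they studied. With \eqref{exactD}, it shows that exact minimization with a fixed gain is optimal up to a constant. By part (b), additive rules improve on CR by at most a constant factor once $p\ge\sqrt n$. Exact minimization improves on the order under CR whenever $p=o(n)$.

\subsection{Shift and Variance of Interactions}

For $p=2$, the covariate $Z=Y_1Y_2$ gives the contrast of within-stratum imbalances for which PS shows variance inflation in simulations \citep{zhao,tzb}. It is orthogonal to the features, as is every product of two or more distinct $Y_j$ for general $p$. Under exact minimization, the imbalance of each such product has mean $0$ and variance exactly $n\pi(1-\pi)$, for all $n$, $p$ and $\pi$.

For a general covariate, $\|\beta\|^2\le2p\,\E[Z^2]$. If $\E[Z^2]$ stays bounded, the condition on $\beta$ in Theorem \ref{T_clt}(b) can therefore be met whenever $p=o(n)$.

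\section{Conclusion}\label{S_conc}

Under Assumption \ref{A_target} with small $\eps$, the correlations of a sequential trial can be chosen by the designer and then attained exactly. For minimization, this keeps the mean and variance properties of a linear allocation rule and removes the loss in the order of the imbalance that linear probabilities entail.

The results have three limitations. First, $c_0$ is small and has not been optimized. With only a few factors, the imbalance at the permitted gains is considerably larger than that reported for PS or by \citet{tzb}. Second, Step 2 involves expectations over the randomization. The proof solves it by a contraction with factor $1/2$, but we have not analyzed the error of evaluating these expectations by simulation, and we report no numerical experiments. Third, the features must be bounded, and asymptotic normality is proved only for a vanishing gain. A central limit theorem at a fixed gain remains open.

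\appendix
\newpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\numberwithin{equation}{section}

\section{Proofs}

The covariates are held fixed except in the proofs of Theorems \ref{T_var}, \ref{T_clt}(b) and \ref{T_lower}. The letter $C$ denotes universal constants. Write
\[
\|a\|_\Gamma=(a^\top\Gamma_na)^{1/2},\qquad \alpha=4\sqrt\eps,\qquad N=4\sqrt M,\qquad \kappa=\frac{\tau^2}{32\alpha^2}.
\]
Call $W$ \emph{admissible} if it is strictly lower triangular, its rows have norm at most $\alpha$, and $\|W\|\le N$.

We use two facts about a standard Gaussian vector $G$ and a $\lambda$-Lipschitz function $F$. First, $\mathbb P(|F(G)-\E F(G)|>t)\le2e^{-t^2/(2\lambda^2)}$ \citep[Theorem 5.6]{blm}. Second, $\|F(G)-\E F(G)\|_{L^r}\le2\sqrt r\,\big\|\|\nabla F(G)\|\big\|_{L^r}$ for $r\ge2$ \citep[Theorem 2.2]{pisier}. The normal distribution function has derivative below $1/2$. Hence, if $U$ is uniform on $[-1/2,1/2)^n$ and $F$ is odd and $\lambda$-Lipschitz,
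\begin{equation}\label{conc}
\mathbb P(|F(U)|>t)\le2e^{-2t^2/\lambda^2},\qquad \|F(U)\|_{L^r}\le\sqrt r\,\big\|\|\nabla F(U)\|\big\|_{L^r}.
\end{equation}

The first lemma rests on the energy inequality for the least mean squares filter \citep{hsk}.

\begin{lemma}\label{L_energy}
Let $0<\theta\le1$. Then $\|A_\theta\|\le1$, and every row of $A_\theta$ has norm at most $\sqrt\theta$. Under Assumption \ref{A_target}(iii), also $\|B_\theta^\top a\|\le\sqrt{5M}\,\theta^{-1}\|a\|_\Gamma$ for all $a$.
\end{lemma}

\begin{proof}
Let $y=B_\theta x$ and $z=A_\theta x$. Then $x=y+z$ and $z=\theta Ly$, so
\[
\theta\|\Lambda_k(y)\|^2-\theta\|\Lambda_{k-1}(y)\|^2=2y_kz_k+\theta y_k^2\|\phi_k\|^2\le x_k^2-z_k^2 .
\]
Summing gives $\sum_{i\le k}z_i^2+\theta\|\Lambda_k(y)\|^2\le\|x\|^2$ for every $k$. Thus $\|z\|\le\|x\|$ and $|z_k|\le\theta\|\Lambda_{k-1}(y)\|\le\sqrt\theta\|x\|$, which proves the first two claims. Since $\|y\|\le2\|x\|$, condition (iii) gives
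\[
y^\top\Gamma_n^{-1}y\le M\{4\|x\|^2+\|\Lambda_n(y)\|^2+\theta^{-2}\|z\|^2\}\le5M\theta^{-2}\|x\|^2 .
\]
Hence $\|\Gamma_n^{-1/2}B_\theta\|\le\sqrt{5M}/\theta$, and transposing gives the last claim.
\end{proof}

Summing $[y^{(\ell)}]_{\tau_\ell}=y^{(\ell)}-o^{(\ell)}$ over $\ell$ in \eqref{cascade} yields
\begin{equation}\label{gh}
g(u)=Wu-h(u),\qquad h(u)=\sum_{\ell\ge1}B_{\theta_\ell}o^{(\ell)}(u).
\end{equation}
The next lemma shows that $h$ is small relative to the target, including in directions where the target variance is itself very small.

\begin{lemma}\label{L_rem}
Suppose that Assumption \ref{A_target}(iii) holds, $\tau\le1$, $\kappa\ge1$ and $W$ is admissible. Then, for all $a\in\R^n$ and $r\ge2$,
\begin{equation}\label{rem1}
\|a^\top h(U)\|_{L^r}\le Cr^{7/2}(M/\tau)^2e^{-2\kappa/r}\|a\|_\Gamma .
\end{equation}
If $h$ and $h'$ come from admissible matrices that differ only in their last rows $w$ and $w'$, then
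\begin{equation}\label{rem2}
\|h_n(U)-h_n'(U)\|_{L^2}\le3e^{-\kappa}\|w-w'\|.
\end{equation}
\end{lemma}

\begin{proof}
The map $y\mapsto y-[y]_t$ is odd and $1$-Lipschitz, and $\|A_{\theta_\ell}\|\le1$. Therefore all $y^{(\ell)}$ and $o^{(\ell)}$ are odd, $N$-Lipschitz maps from $\R^n$ to $\R^n$. A single coordinate $y_k^{(\ell)}$ is Lipschitz with constant $8^{-(\ell-1)/2}\alpha$. For $\ell=1$ this is the row bound on $W$. For $\ell\ge2$ it follows from Lemma \ref{L_energy}, because $N\sqrt{\theta_{\ell-1}}=8^{-(\ell-1)/2}\alpha$. By \eqref{conc}, the event $E_{\ell k}=\{|y_k^{(\ell)}(U)|>\tau_\ell\}$ satisfies
\begin{equation}\label{overflow}
\mathbb P(E_{\ell k})\le2\exp(-2^{\ell+1}\kappa).
\end{equation}

Almost everywhere, $\nabla o_k^{(\ell)}=\I(E_{\ell k})\nabla y_k^{(\ell)}$. The Jacobian of $y^{(\ell)}$ has norm at most $N$. So, for a fixed vector $z$,
\[
\|\nabla(z^\top o^{(\ell)})\|^2\le N^2\sum_kz_k^2\,\I(E_{\ell k}).
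\]
By \eqref{conc}, Minkowski's inequality in $L^{r/2}$ and \eqref{overflow},
\[
\|z^\top o^{(\ell)}(U)\|_{L^r}\le\sqrt{2r}\,N\exp(-2^{\ell+1}\kappa/r)\|z\| .
\]
Take $z=B_{\theta_\ell}^\top a$, apply Lemma \ref{L_energy} and sum over $\ell$. With $t=2\kappa/r$, we obtain
\[
\|a^\top h(U)\|_{L^r}\le C\sqrt r\,\frac{M^2}{\eps}\sum_{\ell\ge1}8^\ell e^{-2^\ell t}\,\|a\|_\Gamma\le C\sqrt r\,\frac{M^2}{\eps}\,t^{-3}e^{-t}\|a\|_\Gamma .
\]
The last step uses $2^\ell\ge1+2^{\ell-1}$ and the fact that $\sum_\ell(2^\ell t)^3e^{-2^{\ell-1}t}$ is bounded over $t>0$. Since $\eps^{-1}=512\kappa/\tau^2$ and $\kappa\ge1$, this proves \eqref{rem1}.

The last row of $W$ enters $h_n$ only through $o_n^{(1)}$, whose coefficient in \eqref{gh} is one. Hence $|h_n(U)-h_n'(U)|$ is at most $|\sum_{i<n}(w_i-w_i')U_i|$, and by \eqref{overflow} it vanishes outside an event of probability at most $4e^{-4\kappa}$. The sum has $L^4$ norm at most $2\|w-w'\|$ by \eqref{conc}. H\"older's inequality gives \eqref{rem2}.
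\end{proof}

\begin{proof}[Proof of Theorem \ref{T_main}]
\emph{Part 1: an arbitrary admissible matrix.} Run Step 3 with $q_k=\pi+g_k(V)-g_k(U)$ for a fixed admissible $W$. Then $|q_k-\pi|\le\tau$. Given $U_1,\ldots,U_{k-1}$, the variable $V_k$ is a rotation of $U_k$ modulo one, so it is uniform on $[-1/2,1/2)$. Thus $V$ has the same law as $U$, and $\E[T_k]=\E[q_k]=\pi$.

The variables $e_k=T_k-q_k=V_k-U_k$ are martingale differences with $|e_k|\le1$. Since $\tau^2\le v/4$,
\begin{equation}\label{evar}
\E[e_k^2]=v-\E[(q_k-\pi)^2]\in[3v/4,\,v].
\end{equation}
By \eqref{gh},
\begin{equation}\label{decomp}
\xi=(I+W)e-\Delta,\qquad \Delta=h(V)-h(U).
\end{equation}

Put $\delta=\alpha/10$. We have $M/\tau\ge4$ and $\kappa\ge\log(M/\tau)/(512c_0)$. For small $c_0$ this gives $\kappa\ge1$ and $\alpha\le1$. Since $\sqrt v\ge2\tau$ and $\alpha=\tau/\sqrt{32\kappa}$,
\[
\frac{(M/\tau)^2e^{-\kappa}}{\delta\sqrt v}\le C(M/\tau)^4\sqrt\kappa\,e^{-\kappa}\le C(M/\tau)^{4-1/(1024c_0)} .
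\]
The right side tends to zero with $c_0$, uniformly in $M$ and $\tau$. Apply Lemma \ref{L_rem} to $U$ and to $V$ separately. We can then fix a universal $c_0$ such that
\begin{equation}\label{small}
\|a^\top\Delta\|_{L^2}\le\delta\sqrt v\,\|a\|_\Gamma,\qquad \|\Delta_n(w)-\Delta_n(w')\|_{L^2}\le\delta\sqrt v\,\|w-w'\| .
\end{equation}
Here $\Delta_n(w)$ displays the dependence on the last row of $W$. That row does not affect $V_1,\ldots,V_{n-1}$.

\emph{Part 2: solving \eqref{calib}.} Let $W_k$ be the leading $k\times k$ block of $W$. We show by induction that its rows have norm at most $\alpha$ and that
\begin{equation}\label{IH}
\Cov(\xi_1,\ldots,\xi_k)=v\Gamma_k,\qquad \|I+W_k\|\le2\sqrt M .
\end{equation}
This holds for $k=1$, where $W_1=0$. Suppose that it holds for $k-1$. Appending any row $w$ with $\|w\|\le\alpha$ gives a matrix of norm at most $2\sqrt M+2\le N$. That matrix is admissible, so \eqref{small} applies to it.

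In this part, $\xi$, $e$ and $\Delta$ denote the first $k-1$ coordinates. Put $\tilde e=(I+W_{k-1})^{-1}\xi$. For $z\in\R^{k-1}$, let $a$ solve $(I+W_{k-1})^\top a=z$. Then $z^\top\tilde e=a^\top\xi$ and $z^\top(e-\tilde e)=a^\top\Delta$. By \eqref{small} and the induction hypothesis,
\[
\|z^\top(e-\tilde e)\|_{L^2}\le\delta\sqrt v\,\|a\|_\Gamma=\delta\|z^\top\tilde e\|_{L^2}.
\]
Since $\|z^\top e\|_{L^2}\le\sqrt v\|z\|$ and $\delta\le1/10$, it follows that
\begin{equation}\label{tilde}
\|z^\top\tilde e\|_{L^2}\le\tfrac{10}9\sqrt v\,\|z\|,\qquad \|z^\top(e-\tilde e)\|_{L^2}\le\tfrac19\sqrt v\,\|z\| .
\end{equation}

Let $b=\Gamma_{k-1}^{-1}\gamma_k$, so that $\E[(b^\top\xi)\xi]=v\gamma_k$ and $\|b^\top\xi\|_{L^2}=\sqrt v\,R_k$. We have $q_k(w)-\pi=w^\top e-\Delta_k(w)$. The solutions of \eqref{calib} are therefore the fixed points, in the ball $\|w\|\le\alpha$, of
\[
\Psi(w)=w-v^{-1}\E\big[\tilde e\,\{w^\top e-\Delta_k(w)-b^\top\xi\}\big].
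\]
For $w,w'$ in this ball,
\begin{align*}
\Psi(w)-\Psi(w')={}&\big(I-v^{-1}\E[ee^\top]\big)(w-w')+v^{-1}\E\big[(e-\tilde e)\,e^\top(w-w')\big]\\
&+v^{-1}\E\big[\tilde e\,\{\Delta_k(w)-\Delta_k(w')\}\big].
\end{align*}
The matrix $\E[ee^\top]$ is diagonal, so \eqref{evar} bounds the first term. For the other two, take the inner product with a unit vector and use the Cauchy--Schwarz inequality with \eqref{tilde} and \eqref{small}. This gives
\[
\|\Psi(w)-\Psi(w')\|\le\big(\tfrac14+\tfrac19+\tfrac19\big)\|w-w'\|\le\tfrac12\|w-w'\| .
\]
Since $\Gamma_k$ has unit diagonal, \eqref{small} also gives $\|\Delta_k(0)\|_{L^2}\le\delta\sqrt v$. By condition (i),
\[
\|\Psi(0)\|\le\tfrac{10}9(\delta+R_k)\le\tfrac{10}9\big(\tfrac\alpha{10}+\tfrac\alpha4\big)\le\tfrac\alpha2 .
\]
Thus $\Psi$ is a contraction of the ball into itself and has a unique fixed point $w_k$ there. As the limit of the iterates of $\Psi$ from zero, $w_k$ is a measurable function of $X_1,\ldots,X_k$.

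\emph{Part 3: closing the induction.} The variable $e_k$ is orthogonal to $\xi_1,\ldots,\xi_{k-1}$, so \eqref{calib} gives the required covariances of $\xi_k$ with its predecessors. Also $\Var(\xi_k)=v$, because $T_k$ is binary with mean $\pi$. This proves the first half of \eqref{IH}.

Now use all $k$ coordinates. By \eqref{evar}, \eqref{decomp} and \eqref{small}, every $a\in\R^k$ satisfies
\begin{equation}\label{boot}
\sqrt{3v/4}\,\|(I+W_k)^\top a\|\le\|a^\top(I+W_k)e\|_{L^2}\le(1+\delta)\sqrt v\,\|a\|_\Gamma .
\end{equation}
Hence $\|(I+W_k)^\top a\|\le2\|a\|_\Gamma\le2\sqrt M\|a\|$ by condition (ii), and the induction is complete.

Finally, Azuma's inequality gives $\|a^\top(I+W)e\|_{L^r}\le C\sqrt r\,\|(I+W)^\top a\|\le C\sqrt r\,\|a\|_\Gamma$. Together with \eqref{decomp} and \eqref{rem1}, this proves \eqref{moments}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P_sharp}]
(a) The best linear predictor of $\xi_n$ from the earlier assignments has variance $vR_n^2$. It is a projection of the conditional mean of $\xi_n$, whose absolute value is at most $\tau$.

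(b) \citet{ammn} proved that the Grothendieck constant of the complete graph is at least $c\log n$. That is, for each $n\ge2$ there are a symmetric matrix $Q$ with zero diagonal and a correlation matrix $G$, both of order $n$, such that
\[
\operatorname{tr}(QG)\ge c\mu\log n,\qquad \mu=\max_{x\in\{-1,1\}^n}x^\top Qx>0 .
\]
Take $n=\lfloor M\rfloor$ and $\eps=2/(c\log n)$, which is at most $1/2$ for large $M$. Let $\Gamma_n=(1-\eps)I+\eps G$, and let later units be uncorrelated with all others. All eigenvalues lie in $[1-\eps,M]$, so Assumption \ref{A_target} holds. A realization would have $\E[(2\xi)^\top Q(2\xi)]=\operatorname{tr}(Q\Gamma_n)\ge2\mu$. This is impossible because $2\xi\in\{-1,1\}^n$.

(c) Let $u_k=\{\eps(1-\eps)^{k-1}\}^{1/2}$ and $u=(u_1,\ldots,u_n)^\top$. Let $\Gamma_n$ be the correlation matrix associated with the covariance matrix $I-uu^\top$. The latter has determinant $(1-\eps)^n$ and diagonal entries in $[1-\eps,1]$. Hence $R_n^2\le\eps$ and $\|\Gamma_n\|\le2$.

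For $a_k=u_k(1-u_k^2)^{1/2}$, a realization would have
\[
\E\Big[\Big(\sum_{k\le n}a_k\xi_k\Big)^2\Big]=v\|u\|^2(1-\|u\|^2)\le(1-\eps)^n .
\]
The absolutely convergent series $\sum_ka_k\xi_k$ would then vanish almost surely. But for large $k_0$ it is positive whenever the first $k_0$ units are all treated, and this event has positive probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T_balance}]
Note that $\eta\le1/2$. We show by induction that $R_k^2\le\eta$ and
\begin{equation}\label{chol}
\Gamma_k=B_\eta\operatorname{diag}(1-R_1^2,\ldots,1-R_k^2)B_\eta^\top ,
\end{equation}
where $B_\eta$ has order $k$. The case $k=1$ is trivial. Let $l_k=(\phi_i^\top\phi_k)_{i<k}$. By \eqref{linear} and the induction hypothesis,
\[
R_k^2=\eta^2l_k^\top\Gamma_{k-1}l_k\le\|\eta\,l_k^\top B_\eta\|^2 ,
\]
with $B_\eta$ of order $k-1$. The vector on the right is the $k$th row of $A_\eta=\eta LB_\eta$, so $R_k^2\le\eta$ by Lemma \ref{L_energy}. The Schur complement $1-R_k^2$ is thus positive. Since $\Gamma_{k-1}^{-1}\gamma_k=-\eta l_k$, block elimination gives \eqref{chol}.

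It follows from \eqref{chol} that
\[
\|y+\eta Ly\|^2\le y^\top\Gamma_n^{-1}y\le2\|y+\eta Ly\|^2\le4\|y\|^2+\|Ly\|^2 ,
\]
which proves (iii). Since $2y^\top Ly=\|\Lambda_n(y)\|^2-\sum_ky_k^2\|\phi_k\|^2$, the first inequality also gives
\[
y^\top\Gamma_n^{-1}y\ge(1-\eta)\|y\|^2+\eta\|\Lambda_n(y)\|^2 .
\]
Hence $\|\Gamma_n\|\le(1-\eta)^{-1}$, which proves (ii). Let $F$ be the matrix with rows $\phi_k^\top$. Then $\Gamma_n^{-1}\succeq\eta FF^\top$, so $F^\top\Gamma_nF\preceq I/\eta$. Theorem \ref{T_main} now gives $\Cov(\Lambda_n)=vF^\top\Gamma_nF\preceq(v/\eta)I$.

For the features \eqref{margins}, each $D_n(j;s)$ has the form $a^\top\xi$ with $\|a\|_\Gamma^2\le p/\eta$. The expected maximum of these $m$ variables in absolute value is at most $m^{1/r}$ times their largest $L^r$ norm. Apply \eqref{moments} with $r=\log(8m)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T_var}]
Conditioning on all $(X_i,Z_i)$ leaves the law of $U$ unchanged, so $\E[S_n]=0$ by Theorem \ref{T_main}. For a square-integrable function $f$ of $(X,Z)$, put
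\[
S_k(f)=\sum_{i\le k}\xi_if(X_i,Z_i),\qquad (\mathcal Kf)(x,z)=\phi(x)^\top\E[\phi(X)f(X,Z)].
\]
The operator $\mathcal K$ is self-adjoint for the inner product $\langle f,f'\rangle=\E[ff']$. Theorem \ref{T_main} and \eqref{linear} give
\[
\E_X[\xi_k\xi_i]=-\eta\,\phi_k^\top\E_X[\Lambda_{k-1}\xi_i],\qquad i<k .
\]
The pair $(X_k,Z_k)$ is independent of the earlier units and their assignments. Therefore
\begin{align*}
\E[\xi_kf(X_k,Z_k)S_{k-1}(f')]&=-\eta\,\E[f(X_k,Z_k)\phi_k^\top\Lambda_{k-1}S_{k-1}(f')]\\
&=-\eta\,\E[S_{k-1}(\mathcal Kf)S_{k-1}(f')].
\end{align*}
So $Q_k(f,f')=v^{-1}\E[S_k(f)S_k(f')]$ satisfies $Q_0=0$ and
\[
Q_k(f,f')=Q_{k-1}(f,f')+\langle f,f'\rangle-\eta Q_{k-1}(\mathcal Kf,f')-\eta Q_{k-1}(f,\mathcal Kf').
\]
By induction and self-adjointness,
\[
Q_n(f,f')=\sum_{i=0}^{n-1}\langle f,(I-2\eta\mathcal K)^if'\rangle .
\]
Now $\mathcal K\widetilde Z=0$ and $\mathcal K(z^\top\phi)=(\Sigma z)^\top\phi$ for every $z\in\R^m$. Hence
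\[
Q_n(Z,Z)=n\E[\widetilde Z^2]+\sum_{i=0}^{n-1}\beta^\top\Sigma(I-2\eta\Sigma)^i\beta .
\]
Summing the geometric series gives the identity. Since $0\preceq2\eta\Sigma\preceq I$, each term of the sum is at most $\beta^\top\Sigma\beta=\E[Z^2]-\E[\widetilde Z^2]$, which gives the inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T_clt}]
(a) Here $\alpha=4\sqrt{\eta_n}\to0$. By \eqref{small},
\[
\|q_k-\pi\|_{L^2}=\|w_k^\top e-\Delta_k\|_{L^2}\le2\alpha\sqrt v ,
\]
so $\E[e_k^2]\ge v(1-4\alpha^2)$. Use this in \eqref{boot} in place of $3v/4$. Since $\|\Gamma_n\|\le(1-\eta_n)^{-1}$, we get $\|I+W\|\le1+o(1)$. The matrix $I+W$ has unit diagonal, so the columns of $W$ tend to zero in norm, uniformly. Consequently $z=(I+W)^\top a$ satisfies $\|z\|=O(1)$ and $\max_k|z_k|\to0$.

By \eqref{decomp} and \eqref{small}, $a^\top\xi-z^\top e\to0$ in $L^2$. Comparing variances gives $\|z\|^2\to\sigma^2$. Also,
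\[
\E\Big|\sum_kz_k^2q_k(1-q_k)-v\|z\|^2\Big|\le\|z\|^2\max_k\|q_k-\pi\|_{L^2}\to0 .
\]
Thus the martingale $\sum_kz_ke_k$ has increments bounded by $\max_k|z_k|\to0$, and the sum of its conditional variances converges in probability to $v\sigma^2$. The claim follows from the martingale central limit theorem \citep[Corollary 3.1]{hh}.

(b) By Theorem \ref{T_balance}, $\E[(\beta^\top\Lambda_n)^2]\le v\|\beta\|^2/\eta_n=o(n)$. It remains to treat $a^\top\xi$ with $a_i=n^{-1/2}\widetilde Z_i$. Uniform integrability gives $\|a\|^2\to\sigma^2$ and $\max_i|a_i|\to0$ in probability.

Theorem \ref{T_var}, applied to $\widetilde Z$, gives $\E[a^\top\Gamma_na]=\E\|a\|^2$. The variable $(1-\eta_n)^{-1}\|a\|^2-a^\top\Gamma_na$ is nonnegative, and its mean therefore tends to zero. So $a^\top\Gamma_na\to\sigma^2$ in probability. Every subsequence has a further subsequence on which these three limits hold almost surely. Along it, apply (a) conditionally on all $(X_i,Z_i)$, and then apply dominated convergence to the conditional characteristic function.
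\end{proof}

\begin{proof}[Proof of Theorem \ref{T_multi}]
Let $d=J-1$ and $\mu_s=\pi_1+\cdots+\pi_s$ for $s\le d$. Let $C_k^s$ indicate that unit $k$ receives one of the first $s$ arms. If these indicators have means $\mu_s$, their covariance matrix is $\Omega=(\mu_{\min\{s,t\}}-\mu_s\mu_t)_{s,t\le d}$, which is positive definite. The vector $\mathbf T_k$ is a fixed affine function of $(C_k^s)_s$. It therefore suffices to obtain these means and the joint covariance $\Gamma_n\otimes\Omega$.

Put $O=I_n\otimes\Omega^{1/2}$ and $\chi=\|\Omega^{1/2}\|\|\Omega^{-1/2}\|$. Let $W$ consist of $d\times d$ blocks that vanish on and above the diagonal. Suppose that $\|W\|\le N$ and that every block row has operator norm at most $\alpha$. Let $W^{st}$ be the $n\times n$ matrix formed by the $(s,t)$ entries of the blocks of $\chi^{-1}OWO^{-1}$. Each $W^{st}$ is admissible.

Choose $\tau'\in(0,1]$ so that
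\[
2\chi d\tau'<\min\{\tau,\pi_1,\ldots,\pi_J\},\qquad d(\chi d\tau')^2\|\Omega^{-1}\|\le1/4 .
\]
Let $g^{st}$ and $h^{st}$ be the maps in \eqref{cascade} and \eqref{gh} for $W^{st}$ and $\tau'$. Define
\begin{gather*}
q_k^s=\mu_s+\chi\sum_{t=1}^d\{g_k^{st}(V^t)-g_k^{st}(U)\},\\
C_k^s=\I\{U_k<q_k^s-1/2\},\qquad V_k^s=U_k+C_k^s-q_k^s .
\end{gather*}
Since $|q_k^s-\mu_s|\le\chi d\tau'$, we have $0<q_k^1<\cdots<q_k^d<1$. This defines an allocation whose probabilities are within $\tau$ of their targets. Each sequence $V^s$ has the law of $U$, so $\E[C_k^s]=\mu_s$.

Put $\xi=O^{-1}(C_k^s-\mu_s)_{k,s}$ and $e=O^{-1}(C_k^s-q_k^s)_{k,s}$. The blocks $e_k$ are martingale differences, and
\[
\tfrac34I\preceq\E[e_ke_k^\top]=I-\Omega^{-1/2}\Cov(q_k)\Omega^{-1/2}\preceq I .
\]
By \eqref{gh}, $\xi=(I+W)e-\Delta$, where $(O\Delta)_k^s=\chi\sum_t\{h_k^{st}(V^t)-h_k^{st}(U)\}$.

Let $w$ denote the transpose of the last block row of $W$. Applying Lemma \ref{L_rem} to each $h^{st}$ gives, for $a\in\R^{nd}$ and unit vectors $z\in\R^d$,
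\[
\|a^\top\Delta\|_{L^2}\le\omega\{a^\top(\Gamma_n\otimes I_d)a\}^{1/2},\qquad \|z^\top\{\Delta_n(w)-\Delta_n(w')\}\|_{L^2}\le\omega\|w-w'\| .
\]
Here $\omega=C'\exp\{-\tau'^2/(512\eps)\}$, and $C'$ depends only on $M$, $\tau'$ and $\boldsymbol\pi$. For all small $\eps$ the hypotheses of the lemma hold, $\alpha\le1$, and $\omega\le\alpha/10$.

We have now obtained \eqref{evar}, \eqref{decomp} and \eqref{small} with $v=1$ and target $\Gamma_n\otimes I_d$. Parts 2 and 3 of the proof of Theorem \ref{T_main} apply to the map
\[
\Psi(w)=w-\E\big[\tilde e\,\{w^\top e-\Delta_k(w)-(b\otimes I_d)^\top\xi\}^\top\big]
\]
on $(k-1)d\times d$ matrices with the operator norm. Each estimate there holds with the same constant after multiplying by a unit vector on each side. The fixed point gives the required off-diagonal blocks of $\Cov(\xi)$, and the diagonal blocks equal $I_d$ because the means are correct.
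\end{proof}

\begin{proof}[Proof of Theorem \ref{T_lower}]
Let $\mathbf Y_k\in\{-1,1\}^p$ be the vector of signs of unit $k$. Put $H_n=\sum_{k\le n}\xi_k\mathbf Y_k$ and $\pi_*=\min\{\pi,1-\pi\}$. Since $H_{n,j}=D_n(j;1)-D_n(j;2)$, we have $\mathrm{Imb}_n\ge\E\|H_n\|^2/(4p)$. Also $\pi_*\le|\xi_k|\le1$. We assume that $b=p\pi_*^2\ge4$.

(a) Write $x_k=\E\|H_k\|^2$. By independence, $\E[(H_{k-1}^\top\mathbf Y_k)^2]=x_{k-1}$. Hence
\[
x_k\ge x_{k-1}-2\sqrt{x_{k-1}}+b .
\]
If $x_{k-1}\le b^2/16$, then $x_k\ge x_{k-1}+b/2$. Otherwise $x_k\ge b^2/16$, because $x-2\sqrt x$ increases on $[1,\infty)$. Thus $x_n\ge\min\{nb/2,\,b^2/16\}$, which proves (a).

(b) The allocation probability has the form $a_{k0}+a_k^\top\mathbf Y_k$ with $\mathcal F_{k-1}$-measurable coefficients. It lies in $[0,1]$ for every sign vector, so $\|a_k\|_1\le1/2$. Moreover, $\E[\xi_k\mathbf Y_k\mid\mathcal F_{k-1}]=a_k$.

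For an integer $1\le t\le n$, put $G=\sum_{k=n-t+1}^n(\xi_k\mathbf Y_k-a_k)$. This is a sum of martingale differences with bounded coordinates, so
\[
\sum_j\E[G_j^2]\ge t(b-1/4)\ge tp\pi_*^2/2,\qquad \E[G_j^4]\le Ct^2 .
\]
H\"older's inequality gives $\E|G_j|\ge(\E[G_j^2])^{3/2}/(\E[G_j^4])^{1/2}$. By convexity, $p^{-1}\E\|G\|_1\ge2c_1\sqrt t$ for some $c_1>0$ that depends only on $\pi$.

Since $\E[G\mid\mathcal F_{n-t}]=0$, Jensen's inequality gives $\E\|H_{n-t}\|_1\le\E\|H_{n-t}+G\|_1$. The triangle inequality then gives $\E\|G\|_1\le2\E\|H_{n-t}+G\|_1$. Finally, $\|H_n-H_{n-t}-G\|_1\le t/2$. Therefore
\[
\big(p^{-1}\E\|H_n\|^2\big)^{1/2}\ge p^{-1}\E\|H_n\|_1\ge c_1\sqrt t-\frac t{2p}.
\]
For $p\ge1/c_1$, take $t=\min\{n,\lfloor c_1^2p^2\rfloor\}$. The right side is then at least $c_1\sqrt t/2$, which proves (b).
\end{proof}

\end{document}
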